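\documentclass[12pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nete}{\theta^{\mathrm{NETE}}}

\title{\LARGE A Short Proof of the Error Bound for\\ Treatment Effects on Extreme Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The benefit of an intervention may show only during rare and severe events. How accurately can it then be estimated? Tan, Blanchet and Syrgkanis (2025) gave a non-asymptotic error bound for doubly robust and inverse propensity weighting estimators of such an effect. Their proof draws on Wasserstein bounds for spectral measures, an oracle inequality for the adaptive Hill estimator and orthogonal statistical learning. We give a short, self-contained proof for the same estimators and the same class of tail models. It rests on one tail estimate, obtained by conditioning on all latent factors but the largest, and on classical inequalities for independent sums. The argument also removes one error term and improves another. The printed statement needs a few amendments to be true, chiefly a moment condition on the outcome. We make these explicit and justify them by examples.
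\end{abstract}

\section{Introduction}

A flood barrier is judged by the losses it prevents in the worst storms, of which a dataset contains very few. To study questions of this kind, \citet{tan2025} model severity by the norm of a heavy-tailed vector $U$ and define the Normalized Extreme Treatment Effect (NETE), a rescaled average effect given $\|U\|>t$ as $t\to\infty$. The NETE is the product of an angular factor and a radial factor. They estimate the first by a Doubly Robust (DR) or Inverse Propensity Weighting (IPW) average, and the second through an adaptive Hill estimator. Their main result, Theorem~3.5, bounds the error of the product.

The original proof treats each ingredient with a separate theory. Identification uses Potter's bounds. The angular bias is taken from \citet[Proposition~3.1]{zhang2023}. For the radial factor, a second-order expansion of the density of $\|U\|$ is inverted to check a von Mises condition. This gives access to the oracle inequality of \citet{boucheron2015}, which in turn rests on Talagrand's concentration inequality. The sampling errors are taken from \citet{foster2023} and \citet{su2023}.

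None of these results is needed. Our contributions are as follows.
\begin{enumerate}
\item We prove one estimate for the joint law of the radius and the angle above a threshold (Lemma~\ref{lem:tail}). It supplies the identification formula, the angular bias, the bias of the Hill estimator and the cost of estimating the scaling exponent.
\item We analyze the adaptive Hill estimator by a dichotomy (Lemma~\ref{lem:hill}). Either the selection rule keeps all exceedances, and the estimator is an i.i.d.\ average up to the bias, or it stops earlier, and the failed test shows that the noise is already below the bias.
\item We handle DR and IPW in one calculation (Lemma~\ref{lem:score}). In the resulting bound the term $\log(1/\delta)n^{-1/(2+\beta)}$ disappears, and the product of the nuisance errors replaces its square root.
\end{enumerate}

\paragraph{Related Work}
The estimand, the estimators and the theorem are due to \citet{tan2025}. The tail model and the rate of its angular bias are due to \citet{zhang2023}. Conditioning on all summands but the largest is the device of \citet{asmussen2006} in rare-event simulation; we use it while keeping track of the angle. Comparing the Hill estimator with an exponential average through the quantile transform is classical. \citet{bobbia2019} develop it as a coupling method, and \citet{lederer2025} use it to analyze a different adaptive rule without a von Mises condition. The rule considered here is a form of Lepski's method, studied by \citet{drees1998} and \citet{boucheron2015}, and our dichotomy is a variant of the usual argument for that method. The product form of the DR bias is standard \citep{bang2005,chernozhukov2018}.

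\citet{tan2026} report a Lean-verified revision of their paper. Their case study records errors in the printed version, including the indexing of the Hill rule and the failure of the bound under stable outcome noise. We have seen only part of that case study and have not examined the formal development. Our comparison of proofs therefore refers to the 2025 paper, and we claim no priority for the corrections.

\section{Preliminary}

\paragraph{Causal Inference.}
An observation consists of a covariate $X$, a treatment $D\in\{0,1\}$, a noise vector $U\in\mathbb{R}_+^{d_u}$ and an outcome $Y=Y(D)$, where $Y(0),Y(1)$ are integrable potential outcomes. The propensity is $p(x)=\PP(D=1\mid X=x)$, and $\hat p$ is its estimate.

\begin{assumption}[Exogeneity]\label{as:exo}
The observations are i.i.d., $U$ is independent of $(X,D)$, and $(Y(1),Y(0))\perp D\mid (X,U)$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
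For some $c>0$, $\hat p$ takes values in $[c,1-c]$.
\end{assumption}

Put $f(x,d,u)=\E[Y(d)\mid X=x,U=u]$. By exogeneity, $f(X,D,U)=\E[Y\mid X,D,U]$.

We use the Marcinkiewicz--Zygmund inequality in the following form \citep{rio2009}: if $\bar\psi$ is the average of $N$ independent copies of $\psi$ and $q\ge2$, then $\|\bar\psi-\E\psi\|_{L^q}\le\sqrt{q/N}\,\|\psi-\E\psi\|_{L^q}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:mz}
|\bar\psi-\E\psi|\le 2\lambda\|\psi\|_{L^q}/\sqrt N,\qquad\text{where }\lambda=\sqrt q\,\delta^{-1/q}.
\end{equation}
For a fixed confidence level one may take $q=2$, and \eqref{eq:mz} is just Chebyshev's inequality.

\paragraph{Extreme Value Theory.}
Write $T=\|U\|$ for the radius and $S=U/T$ for the angle, and write $\PP_t,\E_t$ for probability and expectation given $T>t$.

We need two facts about standard exponential variables. The first is the representation of \citet{renyi1953}: if $E_{(1)}\ge\dots\ge E_{(N)}$ is an ordered i.i.d.\ sample, then
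\begin{equation}\label{eq:renyi}
\Gamma_k=\sum_{j\le k}\bigl(E_{(j)}-E_{(k+1)}\bigr)=\sum_{j\le k}j\bigl(E_{(j)}-E_{(j+1)}\bigr),\qquad k<N,
\end{equation}
are the partial sums of i.i.d.\ standard exponentials. We extend this sequence to all $k$. The second is
\begin{equation}\label{eq:doob}
\PP\Bigl(\max_{k\le J}|\Gamma_k-k|>2\sqrt{Jx}\Bigr)\le2e^{-x}\qquad\text{for }0<x\le J/4.
\end{equation}
This is Doob's inequality for $e^{y(\Gamma_k-k)}$ with $y=\pm\sqrt{x/J}$, since $e^{-y}/(1-y)\le e^{y^2}$ for $|y|\le1/2$.

\paragraph{Notations.}
The norm $\|\cdot\|$ is the $\ell_1$-norm, and $\E[V;F]=\E[V\mathbf 1_F]$. The constants $C$, $c_0$ and those in $O(\cdot)$ depend only on the parameters $c,\alpha,L,B,\beta,s,\xi,\zeta,l,u,m$ of the assumptions. In particular, they do not depend on $n$, $t$, $\delta$, $q$ or the model index $\kappa$.

\section{Treatment Effect on Extreme Events}

\subsection{Model and Estimand}

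The first assumption describes how the outcome grows with the severity of the event.

\begin{assumption}[Asymptotic Homogeneity]\label{as:homo}
There are an exponent $\alpha$, a function $g$ that is bounded by $L$ and $L$-Lipschitz, and a function $e(t)\to0$ such that
\[
|r^{-\alpha}f(x,d,rw)-g(x,d,w)|\le e(t)\qquad\text{for all }x,\ d,\ \|w\|=1\text{ and }r\ge t.
\]
\end{assumption}

As in the original proof, $e(t)$ controls the error at all radii beyond $t$. In that paper $g$ is bounded because it is continuous on a compact set.

\begin{assumption}[Pareto-type Factors]\label{as:tail}
Fix $\beta,\zeta>0$, $s\in(0,1/2)$, $\xi\in(0,1)$ and $0<l<1<u$, and let $h_0(z)=\prod_{j=1}^m\beta(1+z_j)^{-\beta-1}$ on $\mathbb{R}_+^m$. Then $U=AZ$, where $A$ is a nonnegative matrix with column norms $a_j\in[l,u]$, and $Z$ has a density $h$ such that, for some $\kappa\ge1$,
\[
|h/h_0-1|\le\xi\kappa^{-s}\ \text{ everywhere},\qquad h/h_0\text{ is constant on }\{\|z\|>\zeta\kappa^{(1-2s)/\beta}\}.
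\]
\end{assumption}

This is the class $M$ of \citet{tan2025}, without their determinant condition on $A$, which we do not use. We assume $\alpha<\beta$ throughout and put $\gamma=1/\beta$. The estimand is
\[
\nete=\lim_{t\to\infty}t^{-\alpha}\,\E_t[Y(1)-Y(0)].
\]

\subsection{Identification and Estimation}

Let $v_j=A_{\cdot j}/a_j$. For a function $\phi$ on the unit simplex, let $\nu(\phi)=\sum_ja_j^\beta\phi(v_j)/\sum_ja_j^\beta$. Let $\tau(w)=\E[g(X,1,w)-g(X,0,w)]$ be the effect in direction $w$.

\begin{proposition}[Identification]\label{prop:id}
Under Assumptions~\ref{as:exo}, \ref{as:homo} and~\ref{as:tail}, $\nete=\nu(\tau)/(1-\alpha\gamma)$.
\end{proposition}

Algorithm~\ref{alg} is the procedure of \citet{tan2025}, which estimates $\nu(\tau)$ and $\gamma$ separately. We take the Hill statistic from their appendix, and let its index stop at the last value for which it is defined. Remark~\ref{rem:rules} covers other readings of the selection rule.

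\begin{algorithm}[!ht]
\caption{NETE estimation \citep{tan2025}}\label{alg}
\textbf{Input:} $n$ observations, a threshold $t$, an exponent estimate $\hat\alpha$, and tuning parameters $l_n\in\mathbb N$, $r_n>0$.
\begin{enumerate}
\item Split the data into halves $\mathcal D_1,\mathcal D_2$. Without using $\mathcal D_2$, fit $\hat p$ and a regression $\hat g$ of the normalized outcome on $(X,D,S)$. For IPW, set $\hat g=0$.
\item Let $\mathcal I=\{i\in\mathcal D_2:T_i>t\}$, $N=|\mathcal I|$ and $K=N-1$. With $H=\frac{D}{\hat p(X)}-\frac{1-D}{1-\hat p(X)}$, compute
\[
\hat\eta=\frac1N\sum_{i\in\mathcal I}\Bigl[\hat g(X_i,1,S_i)-\hat g(X_i,0,S_i)+H_i\bigl(Y_iT_i^{-\hat\alpha}-\hat g(X_i,D_i,S_i)\bigr)\Bigr].
\]
\item Order the radii in $\mathcal I$ as $T_{(1)}\ge\dots\ge T_{(N)}$ and put $\hat\gamma(k)=\frac1k\sum_{j\le k}\log(T_{(j)}/T_{(k+1)})$. Call $k\in[l_n,K]$ \emph{rejected} if
\[
|\hat\gamma(i)-\hat\gamma(k)|>r_n\hat\gamma(i)/\sqrt i\qquad\text{for some }l_n\le i<k.
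\]
Let $\hat k$ be the largest index in $[l_n,K]$ that is not rejected, with $\hat k=K$ if $K<l_n$.
\end{enumerate}
\textbf{Return:} $\hat\theta=\hat\eta/(1-\hat\alpha\hat\gamma(\hat k))$, denoted $\hat\theta^{\mathrm{DR}}$ or $\hat\theta^{\mathrm{IPW}}$.
\end{algorithm}

\subsection{Non-asymptotic Analysis}

So far only the conditional mean of $Y$ has been restricted, and no rate can follow from that alone (Example~\ref{ex:noise}). A second moment is enough. Higher moments only improve the dependence on $\delta$.

\begin{assumption}[Moment]\label{as:moment}
For some $q\ge2$, $\E[|Y|^q\mid U]\le(BT^\alpha)^q$ on $\{T>t\}$.
\end{assumption}

Let $g_t(x,d,w)=\E_t[T^{-\alpha}f(x,d,U)\mid S=w]$, so that $g_t(X,D,S)=\E_t[YT^{-\alpha}\mid X,D,S]$. The nuisance bounds are
\begin{equation}\label{eq:nuis}
\|\hat p-p\|_\infty\le R_p,\qquad\|\hat g-g_t\|_\infty\le R_g,\qquad|\hat\alpha-\alpha|\le R_\alpha.
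\end{equation}
Here $R_p$, $R_g$ and $R_\alpha$ may depend on $n$, $t$, $\delta$ and $\mathcal D_1$. Define
\[
b(t)=t^{-\min\{1,\beta\}}(\log t)^{\mathbf 1\{\beta=1\}}+t^{-\beta s/(1-2s)},\qquad
\Delta=\lambda\,t^{\beta/2}n^{-1/2}+b(t)+R_\alpha\log t+e(t).
\]

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{as:exo}, \ref{as:overlap}, \ref{as:homo}, \ref{as:tail} and~\ref{as:moment} hold. Let $t\ge2$, $\delta\in(0,1/2)$ and $\Lambda=\log((2/\delta)\log n)$. Take $l_n\ge C_0\Lambda$ and $r_n\ge C_0\sqrt\Lambda$, where $C_0$ is a large absolute constant. If $\Delta\le c_0$ and $qR_\alpha\le\beta/2$, then outside an event of probability at most $\delta$, the bounds \eqref{eq:nuis} imply
\begin{align*}
|\hat\theta^{\mathrm{DR}}-\nete|&\le C\bigl(R_pR_g+(1+R_g)\Delta\bigr),\\
|\hat\theta^{\mathrm{IPW}}-\nete|&\le C(R_p+\Delta).
\end{align*}
The IPW bound does not require the condition on $\hat g$ in \eqref{eq:nuis}.
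\end{theorem}

The bounds printed in \citet[Theorem~3.5]{tan2025} are of order $\sqrt{R_pR_g}+\Delta_0$ for DR and $R_p+\Delta_0$ for IPW, where
\[
\Delta_0=t^{\beta/2}n^{-1/2}+\log(1/\delta)n^{-1/(2+\beta)}+t^{-\min\{1,\beta\}}+t^{-\beta s/(1-2s)}+R_\alpha\log t+e(t).
\]
To recover them, fix $\delta$ and take $q=2$. Their $R_p$ and $R_g$ decrease with the sample size and so are bounded. Hence $1+R_g$ is bounded, and $R_pR_g$ is at most a constant times $\sqrt{R_pR_g}$. Also $\Delta\le C\lambda\Delta_0$, except when $\beta=1$ and $s\ge1/3$, and in that case the printed bound is false (Example~\ref{ex:log}). The constant in the printed bound necessarily depends on $\delta$ (Example~\ref{ex:delta}). Finally, if \eqref{eq:nuis} holds with probability $1-\delta$, the conclusion holds with probability $1-2\delta$, and one may halve $\delta$.

The condition $\Delta\le c_0$ makes the order notation of the original precise. Without it, $\mathcal I$ may be empty or the denominator of $\hat\theta$ may vanish. For $q=2$ it implies the condition $qR_\alpha\le\beta/2$. Balancing the terms of $\Delta$ gives the exponents found by \citet{tan2025}.

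\begin{corollary}\label{cor:rate}
Let $\rho=\min\{s,1/(2+\max\{1,\beta\})\}$ and $t=\Theta(n^{(1-2\rho)/\beta})$. Then in Theorem~\ref{thm:rate} we have $\Delta=O(\lambda n^{-\rho}+R_\alpha\log n+e(t))$, with an additional term $n^{-1/3}\log n$ if $\beta=1$.
\end{corollary}

\begin{remark}
If $|Y|\le BT^\alpha$, every $q$ is allowed in Assumption~\ref{as:moment}. The choice $q=\max\{2,\log(1/\delta)\}$ gives $\lambda=O(\sqrt{\log(1/\delta)})$.
\end{remark}

\begin{remark}
The tuning includes that of the original analysis, which takes $r_n$ of order $\sqrt\Lambda$ and follows \citet{boucheron2015}, where $l_n$ is at least of order $\log n$. Their Section~2.4 explains why the constant in $r_n$ cannot be small. We make no claim about the smaller values used in the experiments of \citet{tan2025}.
\end{remark}

\section{Examples}

The following examples satisfy the printed hypotheses of \citet{tan2025} and show why the amendments are needed. They play no part in the proof. In each of them $\alpha=\hat\alpha=0$, so $\hat\theta=\hat\eta$. The vector $U=(Z_1,Z_2)$ has density $h_0$, $X$ is constant, $D$ is a fair coin and $Y(0)=0$. The nuisances are known exactly, so $R_p=R_g=R_\alpha=0$.

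\begin{example}[A moment condition is needed]\label{ex:noise}
Let $\beta=2$ and $Y(1)=\epsilon T$, with $\epsilon$ an independent standard normal. Then $f=g=e=0$ and $\nete=0$. Given the treatments and radii, both estimators are centered normal with variance at least $4t^2N^{-2}\sum_{i\in\mathcal I}D_i$. For $t=n^{1/4}$, both $N$ and this sum are of order $t^2$, so the variance stays away from zero although $\Delta_0\to0$. \citet{tan2026} report a counterexample with stable noise.
\end{example}

\begin{example}[Exogeneity must hold given $U$]
The printed assumption is $(Y(1),Y(0))\perp D\mid X$. It holds for $Y(1)=(2D-1)\operatorname{sign}(T-t_0)$, where $t_0$ is the median of $T$. Here $\nete=0$, but both estimators tend to $1$ when $t>t_0$ and $N\to\infty$.
\end{example}

\begin{example}[The logarithm at $\beta=1$]\label{ex:log}
Let $\beta=1$, $s\ge1/3$ and $Y(1)=\min\{Z_1,Z_2\}/T$. Then $e=0$ and $\nete=0$. For fixed $t$ and $n\to\infty$, both estimators tend to
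\[
\E_t[Y(1)]\ge\frac{\PP(t<Z_1<2t)}{\PP(T>t)}\cdot\frac{\E[Z_2;Z_2<t]}{3t}=\Theta\Bigl(\frac{\log t}{t}\Bigr),
\]
while the limit of $\Delta_0$ is at most $2/t$. The bias bound of \citet{zhang2023} does allow a logarithmic factor.
\end{example}

\begin{example}[Dependence on $\delta$]\label{ex:delta}
Let $Y(1)$ be an independent random sign and $t^\beta=n/\log n$. Then $\Delta_0\sim(\log n)^{-1/2}$, $N/\log n\to1$ in probability, and $\sqrt N\hat\theta$ is asymptotically normal with mean $0$ and variance $2$. So the constant must grow at least like $\sqrt{\log(1/\delta)}$.
\end{example}

\section{Conclusion}

The error bound for the NETE estimators follows from one elementary tail estimate and classical inequalities for independent sums. The adaptive choice of $\hat k$ costs nothing here, because the bound already pays for the bias and variance at the threshold $t$. The factor model enters only through Lemma~\ref{lem:tail}, so the proof applies to any noise with a continuous radius that satisfies such an estimate. Like the original result, ours takes the accuracy of $\hat\alpha$ as given.

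\appendix

\section{Proofs}

\subsection{Tail Estimate and Identification Formula}

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{as:tail}, for $t\ge2$ we have $\PP(T>t)\ge t^{-\beta}/C$. Moreover, if $\phi$ is bounded by $1$ and $1$-Lipschitz, then uniformly in $x\ge1$,
\begin{equation}\label{eq:tail}
x^\beta\,\E_t[\phi(S);T>tx]=\nu(\phi)+O(b(t)).
\end{equation}
\end{lemma}

\begin{proof}
First suppose that $h=h_0$. The variables $W_j=a_jZ_j$ are then independent, with $\PP(W_j>y)=a_j^\beta(a_j+y)^{-\beta}$, and $T=\sum_jW_j$, $S=\sum_j(W_j/T)v_j$. Put $r=tx$ and
\[
Q_j=\sum_{i\ne j}W_i,\qquad y_j=\max\Bigl\{r-Q_j,\ \max_{i\ne j}W_i\Bigr\},\qquad\epsilon_j=\min\Bigl\{1,\frac{a_j+Q_j}{t}\Bigr\}.
\]
None of these involves $W_j$. The event $\{W_j>y_j\}$ says that $T>r$ and that $W_j$ is the largest summand. These $m$ events therefore partition $\{T>r\}$ up to a null set.

We have $r\le y_j+Q_j\le my_j$ and $|y_j-r|\le Q_j$. Since $z\mapsto z^{-\beta}$ is bounded and Lipschitz on $[1/m,\infty)$,
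\[
r^\beta\,\PP\bigl(W_j>y_j\mid (W_i)_{i\ne j}\bigr)=a_j^\beta\Bigl(\frac{a_j+y_j}{r}\Bigr)^{-\beta}=a_j^\beta+O(\epsilon_j).
\]
On $\{W_j>y_j\}$ we also have $|\phi(S)-\phi(v_j)|\le\|S-v_j\|\le2Q_j/T\le2\epsilon_j$. Finally,
\[
\E\epsilon_j\le\frac ut+\frac1t\sum_{i\ne j}\E\min\{t,W_i\}\le\frac ut+\frac mt\int_0^t(1+y/u)^{-\beta}\,dy=O(b(t)).
\]
Taking expectations and summing over $j$ gives
\[
r^\beta\,\E[\phi(S);T>r]=\sum_ja_j^\beta\phi(v_j)+O(b(t)).
\]
Divide this by its special case $\phi=1$, $r=t$, whose left side is at least $t^\beta\PP(W_1>t)\ge(l/2)^\beta$. This proves the lemma for $h_0$.

For general $h$, the lower bound follows from $h\ge(1-\xi)h_0$. Now compare the conditional densities of $Z$ given $T>t$ under $h$ and under $h_0$. If $t\ge u\zeta\kappa^{(1-2s)/\beta}$, they coincide, because $T\le u\|Z\|$. Otherwise $\kappa^{-s}=O(t^{-\beta s/(1-2s)})$, and their ratio lies between $(1-\xi\kappa^{-s})/(1+\xi\kappa^{-s})$ and its reciprocal. In both cases the ratio is $1+O(b(t))$. Under $h_0$ we have just shown that $x^\beta\PP_t(T>tx)=O(1)$, so passing from $h_0$ to $h$ changes the left side of \eqref{eq:tail} by $O(b(t))$.
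\end{proof}

For $y<\beta$, write $(T/t)^y=1+\int_1^\infty yx^{y-1}\mathbf 1\{T>tx\}\,dx$ on $\{T>t\}$. Integrating \eqref{eq:tail} gives
\begin{equation}\label{eq:moment}
\E_t[\phi(S)(T/t)^y]=\E_t\phi(S)+\frac{y}{\beta-y}\bigl(\nu(\phi)+O(b(t))\bigr).
\end{equation}
By scaling, \eqref{eq:tail} and \eqref{eq:moment} also hold for $\phi=\tau$.

\begin{proof}[Proof of Proposition~\ref{prop:id}]
By Assumption~\ref{as:homo} and the independence of $X$ and $U$,
\[
t^{-\alpha}\E_t[Y(1)-Y(0)]=\E_t[\tau(S)(T/t)^\alpha]+O\bigl(e(t)\,\E_t[(T/t)^\alpha]\bigr).
\]
By \eqref{eq:moment}, and \eqref{eq:tail} with $x=1$, this tends to $\nu(\tau)\beta/(\beta-\alpha)$.
\end{proof}

\subsection{Non-asymptotic Analysis}

We now work under the hypotheses of Theorem~\ref{thm:rate}, with $c_0$ small. The count $N$ is binomial with mean $n\pi/2$, where $\pi=\PP(T>t)$, so Chernoff's bound gives $\PP(N<n\pi/4)\le e^{-n\pi/16}$. By Lemma~\ref{lem:tail}, $n\pi\ge\lambda^2/(C\Delta^2)$. Also $\lambda^2=q\delta^{-2/q}\ge2+2\log(1/\delta)$. Hence, with probability at least $1-\delta$,
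\begin{equation}\label{eq:count}
K\ge4\log(1/\delta)\qquad\text{and}\qquad\sqrt{\log(1/\delta)/K}\le\lambda/\sqrt K=O(\Delta).
\end{equation}
In the next two lemmas we condition on $\mathcal D_1$, $\hat p$, $\hat g$ and a set $\mathcal I$ satisfying \eqref{eq:count}. The observations in $\mathcal I$ are then i.i.d.\ with law $\PP_t$.

\begin{lemma}\label{lem:hill}
If $l_n\ge144\Lambda$ and $r_n\ge24\sqrt\Lambda$, then with probability at least $1-4\delta$ we have $\hat\gamma(\hat k)=\gamma+O(\Delta)$.
\end{lemma}

\begin{proof}
The function $G(r)=\PP_t(T>r)$ is continuous, so the variables $E_i=-\log G(T_i)$, $i\in\mathcal I$, are i.i.d.\ standard exponentials, ordered like the $T_i$. Taking logarithms in \eqref{eq:tail} with $\phi=1$ gives $\log(T_i/t)=\gamma E_i+O(b(t))$. With $\Gamma_k$ as in \eqref{eq:renyi}, it follows that
\[
|\hat\gamma(k)-\gamma\Gamma_k/k|\le\varepsilon\quad\text{for all }k\le K,\qquad\text{where }\varepsilon=Cb(t)\le\gamma/4.
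\]
By \eqref{eq:doob} with $J=K$ and $x=\log(1/\delta)$, and by \eqref{eq:count}, we have $\hat\gamma(K)=\gamma+O(\Delta)$ with probability at least $1-2\delta$. This settles the case $\hat k=K$.

Next apply \eqref{eq:doob} with $x=\Lambda$ to each power of two $J\in[l_n,n]$. The total failure probability is at most $2e^{-\Lambda}\log_2n\le2\delta$. Choosing $J\in[k,2k)$, we obtain for all $k\in[l_n,K]$
\begin{equation}\label{eq:band}
|\hat\gamma(k)-\gamma|\le3\gamma\sqrt{\Lambda/k}+\varepsilon\le\gamma\min\Bigl\{\frac14,\frac{r_n}{8\sqrt k}\Bigr\}+\varepsilon.
\end{equation}
In particular $\hat\gamma(k)\ge\gamma/2$. If $\hat k<K$, then $\hat k+1$ is rejected, so for some $i\in[l_n,\hat k]$,
\[
\frac{\gamma r_n}{2\sqrt i}<|\hat\gamma(i)-\hat\gamma(\hat k+1)|\le\frac{\gamma r_n}{4\sqrt i}+2\varepsilon.
\]
Thus $\gamma r_n/\sqrt i<8\varepsilon$. Since $\hat k\ge i$, \eqref{eq:band} gives $|\hat\gamma(\hat k)-\gamma|\le2\varepsilon=O(\Delta)$.
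\end{proof}

\begin{lemma}\label{lem:score}
Outside an event of probability at most $2\delta$, the bounds \eqref{eq:nuis} imply $\hat\eta=\nu(\tau)+O(R_pR_g+(1+R_g)\Delta)$.
\end{lemma}

\begin{proof}
We may assume the first two bounds in \eqref{eq:nuis}, since they are decided by the conditioning. Put $V=YT^{-\alpha}$, $\hat g^d=\hat g(X,d,S)$ and $g^d_t=g_t(X,d,S)$, and define
\[
\psi=\hat g^1-\hat g^0+H(V-\hat g^D),\qquad\chi=|V|(T^{R_\alpha}-1).
\]
Let $\bar\psi,\bar\chi$ be their averages over $\mathcal I$. We have $|H|\le1/c$, and $|T^y-1|\le T^{|y|}-1$ for $T\ge1$. Hence $|\hat\eta-\bar\psi|\le\bar\chi/c$ whenever $|\hat\alpha-\alpha|\le R_\alpha$.

By \eqref{eq:moment} with $\phi=1$, $\E_t[T^y]=t^y(1+O(y))$ for $0\le y\le\beta/2$. Since $R_\alpha\log t\le\Delta\le c_0$, Assumption~\ref{as:moment} gives
\[
\E_t\chi\le B(\E_t[T^{R_\alpha}]-1)=O(\Delta),\qquad\|\chi\|_{L^q(\PP_t)}\le B\bigl(\E_t[T^{qR_\alpha}]\bigr)^{1/q}=O(1).
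\]
By \eqref{eq:mz} and \eqref{eq:count}, $\bar\chi=O(\Delta)$ with probability at least $1-\delta$.

Since $U$ is independent of $(X,D)$, we have $\PP_t(D=1\mid X,S)=p(X)$, and therefore
\[
\E_t[\psi\mid X,S]=g_t^1-g_t^0+\bigl(p(X)-\hat p(X)\bigr)\Bigl(\frac{g_t^1-\hat g^1}{\hat p(X)}+\frac{g_t^0-\hat g^0}{1-\hat p(X)}\Bigr).
\]
The last term is at most $2R_pR_g/c$ in absolute value, and $|g_t-g|\le e(t)$ by Assumption~\ref{as:homo}. Using \eqref{eq:tail} with $x=1$, we get
\[
\E_t\psi=\E_t\tau(S)+O(R_pR_g+e(t))=\nu(\tau)+O(R_pR_g+\Delta).
\]
Finally, $|\hat g|\le L+e(t)+R_g$, so $\|\psi\|_{L^q(\PP_t)}=O(1+R_g)$. By \eqref{eq:mz} and \eqref{eq:count}, $\bar\psi=\E_t\psi+O((1+R_g)\Delta)$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mu=1/(1-\alpha\gamma)$ and $\hat\mu=1/(1-\hat\alpha\hat\gamma(\hat k))$. By Lemma~\ref{lem:hill} and \eqref{eq:nuis}, $\hat\alpha\hat\gamma(\hat k)=\alpha\gamma+O(\Delta)$. As $\alpha\gamma<1$ and $\Delta\le c_0$, this gives $\hat\mu=\mu+O(\Delta)$. By Proposition~\ref{prop:id},
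\[
\hat\theta-\nete=\hat\mu\bigl(\hat\eta-\nu(\tau)\bigr)+\nu(\tau)(\hat\mu-\mu),
\]
and Lemma~\ref{lem:score} yields the DR bound. The IPW estimator is the case $\hat g=0$, for which the second bound in \eqref{eq:nuis} holds with $R_g=L+1$.

The total failure probability of \eqref{eq:count}, Lemma~\ref{lem:hill} and the two uses of Lemma~\ref{lem:score} is at most $9\delta$. Replacing $\delta$ by $\delta/9$ multiplies $\lambda$ and $\Lambda$ by at most $3$, which is absorbed in $C$, $c_0$ and $C_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $t^{\beta/2}n^{-1/2}=\Theta(n^{-\rho})$. Apart from the logarithm, the two terms of $b(t)$ are of order $n^{-(1-2\rho)/\max\{1,\beta\}}$ and $n^{-s(1-2\rho)/(1-2s)}$. These exponents are at least $1/(2+\max\{1,\beta\})$ and $s$ in absolute value.
\end{proof}

\begin{remark}\label{rem:rules}
Lemma~\ref{lem:hill} uses only that $\hat k=K$ or $\hat k+1$ is rejected. It therefore also covers the rule that stops just before the first rejection. The rule as printed in \citet{tan2025} compares $k$ with larger indices $i$ as well. If all $i\in[l_n,K]$ are used and some index survives, the lemma still holds. Indeed, if $\hat k<K$, then $K$ is rejected, and the same calculation gives $\gamma r_n/\sqrt K<8\varepsilon$. The comparison with $i=K$ then gives $|\hat\gamma(\hat k)-\hat\gamma(K)|\le r_n\hat\gamma(K)/\sqrt K=O(\varepsilon)$.
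\end{remark}

\end{document}
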